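# On the reduction of nonnegative matrix factorization to affinity graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering interpretations of nonnegative matrix factorization (NMF) often replace the data matrix $A$ by the affinity matrices $AA^T$ and $A^TA$. This paper determines the cost of that replacement. With $K$ factors, the two affinity matrices together determine the energy explained by the optimal NMF up to a factor $\sqrt K$. No method that reads only these matrices can improve on this order, even with polynomially more factors. We also construct exactly factorizable data on which every such method has relative squared error at least $1-\varepsilon$, even with $\exp(K^{c(\varepsilon)})$ factors.

## I. Introduction

Given a feature-by-item matrix $A=[a_1,\dots,a_N]\in\mathbb R_+^{M\times N}$, NMF looks for an approximation
$$A\approx BC,\qquad B\in\mathbb R_+^{M\times K},\quad C\in\mathbb R_+^{K\times N}.\tag{1}$$
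In clustering applications, the columns of $B$ group the features and the rows of $C$ group the items.

Graph clustering works instead with the feature affinity matrix $AA^T$ and the item affinity matrix $A^TA$. Without sign constraints nothing is lost by doing so, since the leading eigenvectors of either matrix give an optimal factor. Mirzal and Furukawa [1] explain the clustering ability of NMF by a similar reduction. They impose orthogonality on both factors, on one factor, or on neither. In each case they argue that NMF is equivalent to simultaneously optimizing objectives on the two affinity graphs. Convex NMF [2], projective NMF [3], and symmetric NMF of an affinity matrix [4] also compute a factor from these graphs alone.

We ask how accurate *any* reduction of this kind can be. Accuracy is measured by the explained energy $\|A\|_F^2-\|A-BC\|_F^2$. With one orthogonal factor the reduction is known to be exact. We show that in the other two settings the best possible guarantee is a factor $\Theta(\sqrt K)$ (Theorems 1–3).

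For standard NMF, the optimal order is attained by the two ratio association problems of [1]. The lower bound is information-theoretic, so no change of graph objective and no amount of computation can remove it. For the approximation error there is no finite guarantee: data with zero optimal error can be left almost entirely unexplained (Theorem 4).

## II. Affinity graphs and NMF

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The *gain* of $X$ on $A$ is $\|A\|^2-\|A-X\|^2$. Let $E_K(A)$ be the largest gain of a product (1). Let $E_K^B$, $E_K^C$ and $E_K^{BC}$ be the largest gains when the columns of $B$, the rows of $C$, or both must be pairwise orthogonal. As in [5], orthogonal vectors may have any length, including zero. Orthogonal nonnegative vectors have disjoint supports.

Optimizing the scale of $X$ shows that each of the four quantities equals
$$\max_{X\ne0}\ \langle A,X\rangle^2/\|X\|^2,\tag{2}$$
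where $X$ ranges over the corresponding feasible products.

Two nonnegative matrices $A,A'$ are *mates* if $AA^T=A'A'^T$ and $A^TA=A'^TA'$. The name is adapted from [6]. Symmetric nonnegative matrices are mates exactly when their squares agree.

An *affinity method with $L$ factors* is any rule, possibly randomized, that receives $AA^T$ and $A^TA$ and returns $B\in\mathbb R_+^{M\times L}$ and $C\in\mathbb R_+^{L\times N}$. Its *score* on $A$ is the largest gain of a product $B\tilde C$ or $\tilde BC$ with $\tilde B,\tilde C\ge0$. Thus the method keeps whichever of its two factors is better, and the other is refitted optimally with full knowledge of $A$.

We need two known facts about a single orthogonal factor [1], [7], [8], [9]. First, suppose the rows of $C\ge0$ are orthogonal and have length one or zero. Then $B=AC^T\ge0$ is optimal, so
$$E_K^C(A)=\max_C\ \operatorname{tr}(CA^TAC^T),\qquad E_K^B(A)=E_K^C(A^T),\tag{3}$$
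with the maximum over such $C$. Following [1], we call these the two *ratio association* problems. Their values and maximizers are the same for mates.

Second, let $b_1,\dots,b_K$ be nonnegative unit vectors, and project each $a_j$ onto its best $b_k$. The coefficient matrix has at most one nonzero entry per column, so
$$\sum_j\max_k\,(b_k^Ta_j)^2\le E_K^C(A).\tag{4}$$

### A. Both factors orthogonal

The two ratio association problems do not combine into an exact description of the doubly orthogonal problem.

**Theorem 1.** *All mates satisfy $E_K^{BC}(A)\le\sqrt K\,E_K^{BC}(A')$. If $q$ is a prime power with $q^2+q+1\le K$, there are nonzero mates with $E_K^{BC}(A)\ge\frac q2E_K^{BC}(A')$. The worst ratio is therefore $\Theta(\sqrt K)$.*

*Proof.* Let $C$ attain (3) for $A'\neq0$, and put $D=A'C^T$. Keep one largest entry in each row of $D$ and set the others to zero. The resulting matrix $B$ has orthogonal columns, and $BC$ has gain $\sum_i\max_kD_{ik}^2$ on $A'$.

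The sum $v$ of the rows of $C$ satisfies $\|v\|^2\le K$. Hence the rank-one matrix $A'vv^T/\|v\|^2$ has gain at least $K^{-1}\sum_i(\sum_kD_{ik})^2$. Both approximations are doubly orthogonal, so Cauchy–Schwarz gives
$$E_K^{BC}(A)\le E_K^C(A)=\|D\|^2\le\sum_i\Big(\max_kD_{ik}\Big)\sum_kD_{ik}\le\sqrt K\,E_K^{BC}(A').$$

For the lower bound put $n=q^2+q+1$, and let $J$ be the $n\times n$ all-ones matrix. Let $A'$ be the incidence matrix of a projective plane of order $q$, and let
$$A=\sqrt q\,I+\frac{q+1-\sqrt q}{n}J.$$
All four affinity matrices equal $qI+J$. The approximation $\sqrt q\,I$ shows that $E_K^{BC}(A)\ge qn$.

If $Y$ is an $r\times s$ submatrix of $A'$, then $YY^T$ has diagonal entries at most $s$ and off-diagonal entries at most one. Its largest eigenvalue is thus at most $r+s$. For nonnegative orthonormal families $(b_k)$ and $(c_k)$, the gain of $\sum_kw_kb_kc_k^T$ on $A'$ is therefore at most
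$$\sum_k(b_k^TA'c_k)^2\le\sum_k\big(|\operatorname{supp}b_k|+|\operatorname{supp}c_k|\big)\le2n.$$
Bertrand's postulate supplies $q=\Omega(\sqrt K)$. ∎

The formulation in [1] requires unit lengths in both factors, and so maximizes $\operatorname{tr}(B^TAC^T)$. The same example separates that objective. For $K=n$, its optimum is at least $\sqrt q\,K$ on $A$ and at most $\sqrt2K$ on $A'$.

### B. One factor orthogonal

With one orthogonal factor, (3) is an exact reduction. The next theorem shows that the two one-sided problems together also control standard NMF.

**Theorem 2.** *For every $A\ge0$,*
$$\max\{E_K^B(A),E_K^C(A)\}\le E_K(A)\le\frac{\sqrt K}{2}\big(E_K^B(A)+E_K^C(A)\big).$$
*Consequently, all mates satisfy $E_K(A)\le\sqrt K\,E_K(A')$. The affinity method that solves both ratio association problems has score at least $E_K(A)/\sqrt K$.*

*Proof.* The first inequality is immediate. For the second, write a nonzero feasible product as $X=\sum_kw_kb_kc_k^T$, with at most $K$ terms, weights $w_k>0$, and nonnegative unit vectors $b_k,c_k$. Nonnegativity gives $\sum_kw_k^2\le\|X\|^2$, and hence $\sum_kw_k\le\sqrt K\|X\|$.

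We divide each weight between the features and the items. For $0\le t_k\le w_k$, put
$$u=\sum_k(w_k-t_k)b_k,\qquad v=\sum_kt_kc_k,\qquad \Phi=\|u\|^2+\|v\|^2,$$
and choose $t$ to minimize $\Phi$. Let $y_k=\min\{u^Tb_k,\,v^Tc_k\}\ge0$.

We have $\partial\Phi/\partial t_k=2(v^Tc_k-u^Tb_k)$. Optimality therefore gives $y_k=v^Tc_k$ whenever $t_k>0$, and $y_k=u^Tb_k$ whenever $t_k<w_k$. It follows that
$$\Phi=\sum_k\big[(w_k-t_k)u^Tb_k+t_kv^Tc_k\big]=\sum_kw_ky_k.$$
Moreover,
$$\sum_kw_ky_k^2\le u^TXv\le\|X\|\,\Phi/2.$$
Cauchy–Schwarz now yields $\Phi^2\le\sqrt K\|X\|^2\Phi/2$, so
$$\Phi\le\tfrac12\sqrt K\,\|X\|^2.\tag{5}$$

By (4),
$$\sum_kt_kb_k^TAc_k\le\sum_jv_j\max_kb_k^Ta_j\le\|v\|\sqrt{E_K^C(A)}.$$
The same argument for $A^T$ bounds $\sum_k(w_k-t_k)b_k^TAc_k$ by $\|u\|\sqrt{E_K^B(A)}$. Adding the two bounds and applying Cauchy–Schwarz gives
$$\langle A,X\rangle^2\le\Phi\,\big(E_K^B(A)+E_K^C(A)\big).$$
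Equations (2) and (5) prove the inequality, and (3) gives its consequences. ∎

### C. Neither factor orthogonal

We now show that no affinity method improves on the order in Theorem 2. To bound $E_K$ from above we use matrices of joint distributions. For functions on a finite probability space, write $\|f\|_a=(\mathbb E|f|^a)^{1/a}$.

The *matrix of* a pair of finite random variables $(\xi,\eta)$ has entries
$$\frac{\Pr(\xi=i,\eta=j)}{\sqrt{\Pr(\xi=i)\Pr(\eta=j)}}.$$
For $0<\gamma\le1/2$, call the pair *$\gamma$-hypercontractive* if
$$\mathbb E f(\xi)g(\eta)\le\|f\|_a\|g\|_a\quad\text{for all }f,g\ge0,\qquad a=\frac1{1-\gamma}.\tag{6}$$
This condition is symmetric in $\xi$ and $\eta$.

It is also preserved by independent products, by the standard induction [10]. Indeed, for two independent such pairs, applying (6) to the second pair and then to the first gives
$$\mathbb Ef(\xi_1,\xi_2)g(\eta_1,\eta_2)\le\mathbb E\,\|f(\xi_1,\cdot)\|_a\|g(\eta_1,\cdot)\|_a\le\|f\|_a\|g\|_a.$$

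**Lemma 1.** *The matrix $T$ of a $\gamma$-hypercontractive pair satisfies $E_L(T)\le L^{2\gamma}$ for every $L$.*

*Proof.* Write a nonnegative product with $L$ factors as
$$X_{ij}=\sqrt{\Pr(\xi=i)\Pr(\eta=j)}\,\sum_{k=1}^Lh_k(i,j),\qquad h_k(i,j)=f_k(i)g_k(j),$$
where $f_k,g_k\ge0$. Take norms of the $h_k$ under the product of the two marginals. By (6), Hölder's inequality, nonnegativity, and $1\le a\le2$,
$$\langle T,X\rangle\le\sum_k\|h_k\|_a\le L^\gamma\Big(\sum_k\|h_k\|_a^a\Big)^{1/a}\le L^\gamma\Big\|\sum_kh_k\Big\|_a\le L^\gamma\Big\|\sum_kh_k\Big\|_2=L^\gamma\|X\|.$$
Now apply (2). ∎

**Theorem 3.** *Let $L\ge K\ge e^{14}$ be integers, and put*
$$\ell=\tfrac12\ln K,\qquad\gamma=\frac1{\ell-2\ln\ell-1}.$$
*There are finitely many symmetric matrices $A_S$ and a symmetric matrix $A'$, all mates of one another, such that:*

*(a) $E_K(A_S)\ge\sqrt K/2$ for every $S$;*

*(b) $E_L(A')\le L^{2\gamma}$;*

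*(c) every affinity method with $L$ factors has expected score at most $(L^\gamma+1)^2$ on some $A_S$.*

If $L\le K^d$ for a fixed $d$, then $L^\gamma\le e^{2d+o(1)}$, so the bounds in (b) and (c) are constants. In particular, the worst ratio $E_K(A)/E_K(A')$ over mates lies between $\sqrt K/(2e^4+o(1))$ and $\sqrt K$.

*Proof.* Each feature and each item will be a string of rare bits and fair bits. The data can correlate rare bits with rare bits, which NMF can exploit, or rare bits with fair bits. The two choices will have identical affinity matrices.

*Step 1: one rare bit and one fair bit.* Since $\ell\ge7$, we have $0<\gamma<1/2$. Put $p=e^{-\ell}=K^{-1/2}$, and note that $p\le\ell^{-2}$. Let $(x,y)\in\{0,1\}\times\{-1,1\}$ have distribution
$$\Pr(1,1)=p,\qquad\Pr(0,1)=\tfrac12-p,\qquad\Pr(0,-1)=\tfrac12.$$
We claim that this pair is $\gamma$-hypercontractive.

Normalize $\mathbb Ef=\mathbb Eg=1$. Put $\mu=pf(1)\in[0,1]$ and write $g(y)=1+\theta y$, where $|\theta|\le1$. Then
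$$\mathbb Ef(x)g(y)=1+\theta u,\qquad u=\frac{\mu-p}{1-p}.$$
Jensen's inequality under the density $f$ gives $\ln\|f\|_a\ge\gamma\,\mathbb Ef\ln f=\gamma D(\mu)$, where
$$D(\mu)=\mu\ln\frac\mu p+(1-\mu)\ln\frac{1-\mu}{1-p}.$$
Likewise $\ln\|g\|_a\ge\gamma\,\mathbb Eg\ln g\ge\gamma\theta^2/2$, using Pinsker's inequality. Since $1+\theta u\le e^{\theta u}$, it suffices to prove
$$D(\mu)+\theta^2/2\ge|\theta u|/\gamma.\tag{7}$$

Suppose $\mu\ge\ell^{-2}$. Then $0\le u\le\mu$. The second term of $D(\mu)$ is at least $p-\mu$, so
$$D(\mu)\ge\mu\big(\ln(\mu/p)-1\big)\ge\mu/\gamma\ge|\theta u|/\gamma.$$

Suppose instead $\mu<\ell^{-2}$. We have $D(p)=D'(p)=0$ and $D''\ge\ell^2$ on $(0,\ell^{-2}]$. Thus $D(\mu)\ge\ell^2(\mu-p)^2/2$, and
$$D(\mu)+\theta^2/2\ge\ell(1-p)|\theta u|\ge(\ell-1)|\theta u|.$$
This proves (7).

*Step 2: two nonnegative square roots.* Put $\rho=\sqrt{p/(1-p)}$ and
$$\alpha_0=(\sqrt{1-p},\sqrt p)^T,\quad\alpha_1=(-\sqrt p,\sqrt{1-p})^T,\quad\beta_0=\tfrac1{\sqrt2}(1,1)^T,\quad\beta_1=\tfrac1{\sqrt2}(-1,1)^T.$$
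The matrix of $(x,y)$ is $Z=\alpha_0\beta_0^T+\rho\,\alpha_1\beta_1^T$. Define
$$P=\rho I+(1-\rho)\alpha_0\alpha_0^T,\qquad Q=\rho I+(1-\rho)\beta_0\beta_0^T,$$
and two symmetric nonnegative $4\times4$ matrices
$$G=P\otimes Q,\qquad F_{(x,y),(x',y')}=Z_{xy'}Z_{x'y}.$$
Here $\otimes$ is the Kronecker product. For $i,j\in\{0,1\}$,
$$G(\alpha_i\otimes\beta_j)=\rho^{i+j}\alpha_i\otimes\beta_j,\qquad F(\alpha_i\otimes\beta_j)=\rho^{i+j}\alpha_j\otimes\beta_i.$$
Hence $F^2=G^2$. Both matrices fix $\phi=\alpha_0\otimes\beta_0$, and both have operator norm $\rho$ on $\phi^\perp$.

Let $n=8KL$ and $A'=F^{\otimes n}$. For each $K$-element set $S\subseteq\{1,\dots,n\}$, obtain $A_S$ from $A'$ by replacing $F$ with $G$ in the positions of $S$. All these matrices have the same square, so they are mates.

*Step 3: proof of (a).* For $i\in S$, let $z_i$ be the tensor product with $(0,1)^T\otimes\beta_0$ in position $i$ and $\phi$ elsewhere. These are nonnegative unit vectors, and
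$$z_i^TA_Sz_i=\rho+(1-\rho)p\ge\sqrt p,\qquad z_i^Tz_j=p\quad(i\ne j).$$
For $X=\sum_{i\in S}z_iz_i^T$ we obtain $\langle A_S,X\rangle\ge K\sqrt p$ and $\|X\|^2=K+K(K-1)p^2\le2K$. By (2), $E_K(A_S)\ge Kp/2=\sqrt K/2$.

*Step 4: proof of (b).* Let $(x,y')$ and $(x',y)$ be independent copies of the pair in Step 1. Then $F$ is the matrix of $((x,y),(x',y'))$. By symmetry and the product property, $A'$ is the matrix of a $\gamma$-hypercontractive pair. Lemma 1 gives (b).

*Step 5: proof of (c).* Choose $S$ uniformly at random, and put $\Delta_S=A_S-A'$. For $R\subseteq\{1,\dots,n\}$, let $\mathcal V_R$ be the tensor product of $\phi^\perp$ in the positions of $R$ and $\operatorname{span}\phi$ elsewhere. These subspaces form an orthogonal decomposition.

Both $A_S$ and $A'$ preserve $\mathcal V_R$ and have operator norm at most $\rho^{|R|}$ there. They coincide on $\mathcal V_R$ unless $S$ meets $R$, which has probability at most $|R|K/n$. Since $\rho^2\le1/2$, every fixed vector $z$ with components $z_R\in\mathcal V_R$ satisfies
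$$\mathbb E_S\|\Delta_Sz\|^2\le\sum_R4\rho^{2|R|}\frac{|R|K}{n}\|z_R\|^2\le\frac{4K}{n}\|z\|^2.\tag{8}$$

The method receives the same input for every $S$, so its output $(B,C)$ is independent of $S$. Fix this output. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the column space of $B$ and the row space of $C$, and put
$$\delta_S=\big(\|\Pi\Delta_S\|^2+\|\Delta_S\Pi'\|^2\big)^{1/2}.$$
Applying (8) to orthonormal bases of the two spaces gives $\mathbb E_S\delta_S^2\le8KL/n=1$.

Every product $X$ allowed in the score satisfies $X=\Pi X$ or $X=X\Pi'$. By (b),
$$\langle A_S,X\rangle=\langle A',X\rangle+\langle\Delta_S,X\rangle\le(L^\gamma+\delta_S)\|X\|.$$
The score averaged over $S$ is therefore at most $(L^\gamma+1)^2$. Averaging also over the method's randomness shows that some $S$ satisfies (c). ∎

The factorization in Step 3 is nearly orthogonal on both sides, with all cosines equal to $K^{-1/2}$. Restricting attention to approximately orthogonal factors, as envisaged in [1], therefore does not rescue the reduction.

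### D. Neither factor orthogonal, with exactly factorizable data

The matrices in Theorem 3 are exponentially large, and $K$ factors explain only a small part of their energy. The next theorem treats data that NMF fits perfectly.

**Theorem 4.** *Let $\lambda\ge2$ and $m\ge24$ be integers, let $K=2m^{96\lambda}$, and let $L\le\exp(\lambda\sqrt m/4)$. There are finitely many nonzero symmetric matrices $A_z$ and a symmetric matrix $A'$, all mates of one another and of order at most $2^{\lambda m}K$, such that:*

*(a) every $A_z$ has an exact NMF with $K$ factors;*

*(b) $E_L(A')\le e^{-\lambda}\|A'\|^2$;*

*(c) every affinity method with $L$ factors has expected score at most $2e^{-\lambda}\|A_z\|^2$ on some $A_z$.*

*Proof.* We use two standard forms of the Bonami–Beckner inequality on the uniform cube $\{-1,1\}^n$ [10, Chs. 9–10].

- If $f(x)=\sum_R\hat f(R)\prod_{i\in R}x_i$, then $\|f\|_4^2\le\sum_R3^{|R|}\hat f(R)^2$.
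- If $\Pr(x,y)=4^{-n}\prod_i(1+\rho x_iy_i)$ with $0\le\rho\le1$, then $\mathbb Ef(x)g(y)\le\|f\|_{1+\rho}\|g\|_{1+\rho}$.

*Step 1: a low-rank matrix that resists NMF.* Put $n=\lambda m$ and $\rho=2\sqrt m/(m+1)$, and let
$$T_{xy}=2^{-n}\prod_i(1+\rho x_iy_i).$$
Lemma 1 applies with $\gamma=\rho/(1+\rho)\le2/\sqrt m$. Also,
$$\ln(1+\rho^2)\ge\frac{\rho^2}{1+\rho^2}=\frac{4m}{m^2+6m+1}\ge\frac3m.$$
Hence
$$\sqrt{E_L(T)}\le e^{\lambda/2},\qquad\|T\|=(1+\rho^2)^{n/2}\ge e^{3\lambda/2}.\tag{9}$$

Let $h(x)=\prod_i(1+x_i/\sqrt m)$, and let $h_0$ be its part of degree at most $12\lambda$. Writing $x\circ y$ for the coordinatewise product, we have $T_{xy}=2^{-n}(1+1/m)^{-n}h(x\circ y)^2$. Define
$$H_{xy}=2^{-n}(1+1/m)^{-n}h_0(x\circ y)^2.$$
This matrix is symmetric and nonnegative. Its columns are polynomials of degree at most $24\lambda\le n$, so
$$r:=\operatorname{rank}H\le\sum_{j\le24\lambda}\binom nj\le(em/24)^{24\lambda}\le m^{24\lambda}.$$

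Since $\binom nj(3/m)^j\le(3\lambda)^j/j!$, both $\|h\|_4^2$ and $\|h_0\|_4^2$ are at most $e^{3\lambda}$, and
$$\|h-h_0\|_4^2\le\sum_{j>12\lambda}\frac{(3\lambda)^j}{j!}\le e^{-12\lambda}\sum_{j\ge0}\frac{(3e\lambda)^j}{j!}\le e^{-3\lambda}.$$
Therefore
$$\|T-H\|\le\|h^2-h_0^2\|_2\le\|h-h_0\|_4\|h+h_0\|_4\le2.$$
By (2), (9), and $\lambda\ge2$,
$$\frac{\sqrt{E_L(H)}}{\|H\|}\le\frac{e^{\lambda/2}+2}{e^{3\lambda/2}-2}\le e^{-\lambda/2}.$$
Thus every nonnegative product $X$ with $L$ factors satisfies
$$\|H-X\|^2\ge(1-e^{-\lambda})\|H\|^2.\tag{10}$$

*Step 2: few columns with the same affinities.* The matrix $H^2$ is the sum of the outer products of the columns of $H$. These outer products lie in a space of dimension at most $r^2$. By Carathéodory's theorem for cones, $s\le r^2$ of them suffice after nonnegative reweighting.

Hence $H^2=HDD^TH$ for a $2^n\times s$ matrix $D$ whose columns are positive multiples of coordinate vectors. Put $U=HD$ and $W=D^THD$. Both are nonnegative, $W$ is symmetric, and
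$$UU^T=H^2,\qquad U^TU=D^TH^2D=D^THDD^THD=W^2.\tag{11}$$

For $z\in\{-1,1\}^n$, let $R_z$ be the permutation matrix of $x\mapsto x\circ z$. It commutes with $H$, so $U_z=R_zU$ also satisfies $U_zU_z^T=H^2$ and $U_z^TU_z=W^2$. Define
$$Y_z=U_z\otimes U_z^T,\qquad A_z=\begin{pmatrix}0&Y_z\\Y_z^T&0\end{pmatrix},\qquad A'=\begin{pmatrix}H\otimes W&0\\0&W\otimes H\end{pmatrix}.$$
Then
$$A_z^2=\operatorname{diag}(H^2\otimes W^2,\ W^2\otimes H^2)=A'^2,$$
so these matrices are mates. Their order is $2^{n+1}s\le2^nK$.

*Step 3: proof of (a) and (b).* The nonnegative factorization $Y_z=(U_z\otimes I_s)(I_s\otimes U_z^T)$ has $s^2$ factors. So $A_z$ needs at most $2s^2\le2r^4\le K$ factors, proving (a).

After reordering rows and columns, $A'$ is partitioned into blocks that are nonnegative multiples of $H$. A nonnegative product with $L$ factors restricts to such a product on each block. Summing (10) over the blocks proves (b).

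*Step 4: proof of (c).* Choose $z$ uniformly at random. The method's output is independent of $z$, so fix its factor $B$. Let $u_1,\dots,u_s$ be the columns of $U$.

Each half of the rows of $A_z$ splits into $s$ groups of size $2^n$. Restricted to the $i$-th group of either half, the columns of $A_z$ outside the zero block are
$$(U_z)_{yi}\,R_zu_j,\qquad y\in\{-1,1\}^n,\quad1\le j\le s.$$
Let $\mathcal C$ be the cone generated by the columns of $B$ restricted to this group. For every $\tilde C\ge0$, the squared error of $B\tilde C$ on the group is at least
$$\|u_i\|^2\sum_j\operatorname{dist}(R_zu_j,\mathcal C)^2.$$

The vector $R_zu_j$ is a fixed positive multiple of a uniformly random column $H_{\cdot y}$ of $H$, and all columns of $H$ have the same norm. By (10),
$$\mathbb E_z\operatorname{dist}(R_zu_j,\mathcal C)^2=\frac{\|u_j\|^2}{\|H\|^2}\sum_y\operatorname{dist}(H_{\cdot y},\mathcal C)^2\ge(1-e^{-\lambda})\|u_j\|^2.$$
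Summing over the $2s$ groups gives
$$\mathbb E_z\min_{\tilde C\ge0}\|A_z-B\tilde C\|^2\ge2(1-e^{-\lambda})\|U\|^4=(1-e^{-\lambda})\|A_z\|^2.$$

Thus the best gain using $B$ has mean at most $e^{-\lambda}\|A_z\|^2$. Since $A_z$ is symmetric, the same holds for $C$. Both best gains are nonnegative, so the score is at most their sum. Averaging over the method's randomness proves (c). ∎

Two choices of parameters are of particular interest.

1. Given $0<\varepsilon<1$, fix $\lambda$ with $2e^{-\lambda}\le\varepsilon$ and let $m$ grow. Every affinity method then has expected relative squared error at least $1-\varepsilon$ on some exactly factorizable input, even with $\exp(K^{1/(200\lambda)})$ factors.
2. Given $d\ge1$, fix $m$ with $\sqrt m\ge388\,d\ln m$ and let $\lambda$ grow. The matrices then have order polynomial in $K$. Since $K\le m^{97\lambda}$, we may take $L=K^d$, and the expected fraction of energy explained is at most $2K^{-1/(97\ln m)}$.

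The number of factors in (b) cannot be raised beyond a single exponential in $K$. A mate of an exactly factorizable matrix has rank at most $K$. A maximal $\sqrt\varepsilon$-separated set of its normalized nonzero columns therefore has at most $(1+2/\sqrt\varepsilon)^K$ elements. Used as $B$, this set gives relative squared error at most $\varepsilon$.

## III. Unipartite and directed graphs

All matrices in Theorems 3 and 4 are symmetric. The lower bounds therefore hold when the data are the weights $W$ of an undirected graph and the method sees the two-step affinities $W^2$.

For a directed graph with weights $V$, a different replacement is proposed in [1], namely $V+V^T$. This one costs only a constant factor:
$$E_K(V)\le E_K(V+V^T)\le4E_K(V).$$
Both inequalities follow from (2), since $\langle V+V^T,X\rangle=\langle V,X\rangle+\langle V,X^T\rangle$ and both terms are nonnegative. A symmetric $V$ attains the right inequality. A graph of $K$ disjoint unit arcs attains the left one, because then $E_K(V)=K$ and $V+V^T$ has operator norm one.

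## IV. Related works

The closest work is [1]. Its treatment of standard NMF sets the Lagrange multipliers to zero and substitutes $B=AC^T$ and $C=B^TA$. Apart from unspecified box constraints, the data then enter only through the affinity matrices. Theorems 3 and 4 show that no alternative derivation can make a reduction to those matrices exact.

Ding et al. [4], [7] related symmetric and orthogonal NMF to clustering. Pompili et al. [8] identified one-sided orthogonal NMF with a weighted spherical $K$-means problem, and Asteris et al. [9] used its formulation as nonnegative principal component analysis. Charikar and Hu [5] gave constant-factor approximations to the error with one or two orthogonal factors. Their guarantees compare with the orthogonal optimum, whereas Theorem 2 compares with standard NMF. Chaudhry and Rebrova [11] study NMF from a different summary of the data, namely linear sketches.

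In network analysis, Everett and Borgatti [12] argued that the two projections $AA^T$ and $A^TA$, used together, retain the important structure of two-mode data. Kirkland [13] and Kim and Kirkland [6] studied distinct binary matrices with equal projections. The existence of mates is thus known. We are not aware of earlier results on how far their optimal nonnegative factorizations can differ, or of lower bounds covering all affinity methods.

Several tools are borrowed. Hypercontractivity and its product property are classical [10]. Bounding a nonnegative factorization through its rank-one terms is a standard approach to nonnegative rank. In particular, the inequality $\sum_kw_k^2\le\|X\|^2$ underlies the bound of Fawzi and Parrilo [14]. Low-rank matrices with very large nonnegative rank, including robust versions, are known from work on extended formulations [15], [16]. Approximating a nonnegative function by the square of a low-degree polynomial also appears in [17].

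## V. Conclusion

Reducing NMF to its two affinity graphs is exact when one factor is orthogonal. When both factors or neither factor is orthogonal, the graphs determine the explained energy up to a factor $\Theta(\sqrt K)$ and no better. For standard NMF, the two ratio association problems of [1] already attain this order among all affinity methods. Even exactly factorizable data can defeat every such method.

The best constant in front of $\sqrt K$ remains open. So does the optimal exponent for exactly factorizable data, where Theorems 2 and 4 place the loss between $K^c$, for an absolute $c>0$, and $\sqrt K$.

## References

[1] A. Mirzal and M. Furukawa, "On the clustering aspect of nonnegative matrix factorization," Proc. ICEIE, Vol. 1, pp. 405–408, 2010. arXiv:1005.5462.

[2] C. Ding, T. Li, and M. I. Jordan, "Convex and semi-nonnegative matrix factorizations," IEEE Trans. Pattern Anal. Mach. Intell., Vol. 32, pp. 45–55, 2010.

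[3] Z. Yang and E. Oja, "Linear and nonlinear projective nonnegative matrix factorization," IEEE Trans. Neural Networks, Vol. 21, 2010.

[4] C. Ding, X. He, and H. D. Simon, "On the equivalence of nonnegative matrix factorization and spectral clustering," Proc. SIAM Data Mining Conf., pp. 606–610, 2005.

[5] M. Charikar and L. Hu, "Approximation algorithms for orthogonal non-negative matrix factorization," Proc. AISTATS, 2021. arXiv:2103.01398.

[6] S. Kim and S. Kirkland, "Gram mates, sign changes in singular values, and isomorphism," Linear Algebra Appl., Vol. 644, 2022.

[7] C. Ding, T. Li, W. Peng, and H. Park, "Orthogonal nonnegative matrix t-factorizations for clustering," Proc. ACM SIGKDD, pp. 126–135, 2006.

[8] F. Pompili, N. Gillis, P.-A. Absil, and F. Glineur, "Two algorithms for orthogonal nonnegative matrix factorization with application to clustering," Neurocomputing, Vol. 141, 2014. arXiv:1201.0901.

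[9] M. Asteris, D. Papailiopoulos, and A. G. Dimakis, "Orthogonal NMF through subspace exploration," Proc. NIPS, 2015.

[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[11] A. Chaudhry and E. Rebrova, "Learning nonnegative matrix factorizations from compressed data," arXiv:2409.04994, 2024.

[12] M. G. Everett and S. P. Borgatti, "The dual-projection approach for two-mode networks," Social Networks, Vol. 35, pp. 204–210, 2013.

[13] S. Kirkland, "Two-mode networks exhibiting data loss," J. Complex Networks, Vol. 6, 2018.

[14] H. Fawzi and P. A. Parrilo, "Lower bounds on nonnegative rank via nonnegative nuclear norms," Math. Programming, Vol. 153, 2015. arXiv:1210.6970.

[15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," J. ACM, Vol. 62, 2015.

[16] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)," Math. Oper. Res., Vol. 40, 2015.

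[17] J. R. Lee, P. Raghavendra, and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," Proc. STOC, 2015. arXiv:1411.6317.
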